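# Deterministic Matrices with an Asymptotically Optimal Restricted Isometry Constant for a Sparse Block plus Linearly Many Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider sensing matrices $[\mathbf W\mid\mathbf F]$, where $\mathbf F$ is the $m\times m$ Fourier matrix, and signals with $a$ nonzero entries in the first block and $\beta m$ in the second. For fixed $0<\beta<1$ and $a\to\infty$, we prove that no choice of $\mathbf W$ gives a restricted isometry constant below $\sqrt{\beta\ln(e/\beta)}-o(1)$. Two deterministic $m\times 2m$ constructions attain this value. The first is a pair of orthonormal bases in prime dimension and works for $a=m^{o(1)}$. The second builds on matrices of Kümmerle and Mixon, has a non-orthogonal first block, and works for $a\le m^{2/3-\varepsilon}$. The Legendre pair of Kaplan, Pohl and Boche does not attain this value: its constant already equals one when $\beta>1/2$. As an application, $m^{2/3-\varepsilon}$ coefficients are recovered by convex programming when any 30% of the measurements are corrupted.

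**Index Terms**—deterministic compressive sampling, structured sparsity, optimal restricted isometry constant, character sums

## I. INTRODUCTION

In compressive sampling, the *restricted isometry property* (RIP) guarantees that a sparse vector $\mathbf x$ is stably determined by $m$ measurements $\Phi\mathbf x$ [2]. Random matrices have this property at nearly linear sparsity, whereas coherence arguments for deterministic matrices stop at $\sqrt m$. Bourgain et al. [3] first passed that barrier, and Kümmerle and Mixon [4] recently reached $m^{2/3-o(1)}$.

Kaplan, Pohl and Boche [1] proposed to exploit supports that are unevenly divided between two blocks. The corresponding constant also appears in [5].

**Definition 1:** Let $\Phi=[\mathbf W\mid\mathbf Q]$, where $\mathbf Q\in\mathbb C^{m\times m}$ is unitary. Then $\delta_{a,b}(\Phi)$ is the least $\delta$ such that
$$\big|\,\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\,\big|\le\delta\|\mathbf x\|_2^2$$
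for all $\mathbf x=(\mathbf u,\mathbf v)$ with $a$-sparse $\mathbf u$ and $b$-sparse $\mathbf v$. The ordinary restricted isometry constant of $\mathbf W$ is denoted by $\delta_a(\mathbf W)$.

In [1], $\mathbf Q$ is the Fourier matrix and $\mathbf W$ is its modulation by the Legendre symbol. The constant obtained there is $O(m^{-0.002}\ln m)$ for $a\approx m^{9/40}$ and $b\approx m^{29/40}$. We ask how large $b$, and how small the constant, can be made. The answer is governed by
$$\Psi(\beta)=\beta\ln(e/\beta),\qquad \beta=b/m .$$
This function is increasing on $(0,1]$ and is less than one for every $\beta<1$. For fixed $\beta$ our results are as follows.

- Every choice of $\mathbf W$ has $\delta_{a,b}^2\ge\Psi(\beta)-o(1)$ once $a\to\infty$ (Theorem 6).
- Replacing the Legendre symbol by a piecewise multiplicative character gives two orthonormal bases that attain this bound for $a=m^{o(1)}$ (Theorem 7).
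- If $\mathbf W$ need not be unitary, an explicit $m\times2m$ matrix attains it for $a\le m^{2/3-\varepsilon}$ (Theorem 8).

The theorems also allow $\beta$ to tend to zero at a limited rate, with relative error $o(1)$.

Coherence gives guarantees when $ab$ is a small multiple of $m$ [6], [7]. Linear $b$ is classical for random matrices [5]. We know of no earlier explicit $m\times2m$ matrix with the RIP for linear $b$ and $a$ beyond $\sqrt m$, nor of one with the optimal constant.

Several ingredients come from earlier work. Computing Gaussian moments of character sums by Weil's bound goes back to Davenport and Erdős [8]. Flattening a vector into short blocks and then treating each block separately is Indyk's strategy [9], which we use in the form given in [10]. Gaussian order statistics were used in [11] to find a sharp decoding threshold for random matrices. The exponent $2/3$ is inherited from [4].

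## II. PRELIMINARIES AND RELEVANT RESULTS

The matrix $\mathbf F$ has entries $m^{-1/2}\omega^{xy}$, where $x,y\in\mathbb Z_m$ and $\omega=e^{2\pi i/m}$. The restriction of $\mathbf w$ to an index set $B$ is $\mathbf w_B$. A matrix is *explicit* if it can be computed deterministically in time polynomial in its size and the number of digits requested.

Asymptotic statements refer to arbitrary sequences of instances with $m\to\infty$, $a\ge1$ and $1\le b\le m$. In particular, they apply to the worst-case vectors.

*Character sums:* Multiplicative characters of $\mathbb F_p$ are extended by $\chi(0)=0$. For nontrivial $\chi$ and every $h\in\mathbb F_p$,
$$\sum_{\xi\in\mathbb F_p}\chi(\xi)e^{2\pi ih\xi/p}=G(\chi)\overline{\chi}(h),\qquad |G(\chi)|=\sqrt p. \tag{1}$$
We also need Weil's bound [12, Thm. 5.41].

**Theorem 1:** Let $\chi$ have order $\nu>1$. Let $y_1,\dots,y_l\in\mathbb F_p$ be distinct, with $l\ge1$, and suppose that none of the integers $e_1,\dots,e_l$ is divisible by $\nu$. Then
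$$\Big|\sum_{x\in\mathbb F_p}\prod_{i=1}^l\chi^{e_i}(y_i-x)\Big|\le(l-1)\sqrt p .$$

*Two known constructions:* The first is a special case of the explicit, message-length-optimized metric uncertainty relation of Fawzi, Hayden and Sen [10, Sec. 2].

**Theorem 2:** For large $\ell$ and $2^{-\sqrt\ell}\le\eta\le1/2$, there are explicit unitary matrices $\mathbf H_1,\dots,\mathbf H_t$ of order $2^\ell$ and a power of two $d$, with $\ln t,\ln d=O(\ln(\ell/\eta)\ln\ell)$, having the following property. For a unit vector $\mathbf z$, cut $t^{-1/2}(\mathbf H_1\mathbf z,\dots,\mathbf H_t\mathbf z)$ into $M=t2^\ell/d$ consecutive blocks $\mathbf z_i\in\mathbb C^d$. Then
$$\sum_{i=1}^M\Big|\,\|\mathbf z_i\|_2^2-\frac1M\Big|\le\eta .$$

The second is the estimate of Kümmerle and Mixon [4, Sec. 4.3, Eq. (16)].

**Theorem 3:** For every prime $p\equiv3\pmod4$ and integer $1\le L\le p$, there is an explicit real $(p-1)(p^2+1)\times Lp^3$ matrix $\mathbf A$ such that, for $a\le p^2$,
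$$\delta_a(\mathbf A)=O\Big(\frac{L\sqrt a\,\ln(2a)}{p}+\frac a{p^2}\Big).$$

*Concentration on $b$ coordinates:* For $E\subset\mathbb C^m$, let $\theta_b(E)$ be the least $\theta\ge0$ such that $\|\mathbf w_B\|_2\le\theta\|\mathbf w\|_2$ whenever $\mathbf w\in E$ and $|B|\le b$.

**Lemma 4:** With $E=\{\mathbf Q^*\mathbf W\mathbf u:\mathbf u\text{ is }a\text{-sparse}\}$, one has
$$\theta_b(E)\le\delta_{a,b}([\mathbf W\mid\mathbf Q])\le\theta_b(E)+2\delta_a(\mathbf W).$$

*Proof:* Put $\mathbf w=\mathbf Q^*\mathbf W\mathbf u$, so that $\|\Phi\mathbf x\|_2=\|\mathbf w+\mathbf v\|_2$. The upper bound follows from
$$2|\langle\mathbf w,\mathbf v\rangle|\le\theta_b(E)(\|\mathbf w\|_2^2+\|\mathbf v\|_2^2),\qquad \big|\|\mathbf w\|_2^2-\|\mathbf u\|_2^2\big|\le\delta_a(\mathbf W)\|\mathbf u\|_2^2 .$$
For the lower bound we may assume $\delta=\delta_{a,b}<1$. Let $\|\mathbf w\|_2=1$ and $\tau=\|\mathbf w_B\|_2>0$. The two signals $(\mathbf u,\pm\mathbf w_B/\tau)$ have equal norms, and their images have squared norms $2(1\pm\tau)$. Hence $(1+\tau)(1-\delta)\le(1-\tau)(1+\delta)$, which means $\tau\le\delta$. ∎

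For $\mathbf S\in\mathbb C^m$ write $\mu_r(\mathbf S)=\frac1m\sum_x|\mathbf S(x)|^{2r}$. Hölder's inequality gives, for $|B|\le b$,
$$\frac1m\|\mathbf S_B\|_2^2\le\beta^{1-1/r}\mu_r(\mathbf S)^{1/r}. \tag{2}$$

**Lemma 5:** Suppose that $\mathbf w,\mathbf S\in\mathbb C^m$ satisfy

1. $\|\mathbf w-\mathbf S/\sqrt m\|_2=o(\sqrt\beta)$;
2. $\mu_r(\mathbf S)\to r!$ for each fixed $r$;
3. $\mu_r(\mathbf S)\le r!+1$ for $r=\lceil\ln(e/\beta)\rceil$.

Then $\max_{|B|\le b}\|\mathbf w_B\|_2^2\le(1+o(1))\Psi(\beta)$.

*Proof:* By the first condition it suffices to bound $\frac1m\|\mathbf S_B\|_2^2$. Passing to subsequences, assume $\beta\to\beta_0$.

If $\beta_0=0$, take $r$ as in the third condition. By (2) and Stirling's formula, the quantity is at most $e\beta(r!+1)^{1/r}=(1+o(1))\beta r$, as required.

Now let $\beta_0>0$. The exponential law of mean one has moments $r!$ and is determined by them. Thus the empirical law of $|\mathbf S(x)|^2$ converges to it, with bounded second moments. Taking $\lambda=\ln(1/\beta_0)$ gives
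$$\frac1m\|\mathbf S_B\|_2^2\le\lambda\beta+\frac1m\sum_x\big(|\mathbf S(x)|^2-\lambda\big)_+\longrightarrow\lambda\beta_0+e^{-\lambda}=\Psi(\beta_0).\qquad∎$$

## III. CONSTRUCTION OF THE SENSING MATRICES

*A pair of orthonormal bases:* Let $m=p$ be a large prime and let $\psi$ be a multiplicative character of order $p-1$. Set
$$R=\lfloor\ln p\rfloor,\qquad k=\lfloor\sqrt{\ln p}\rfloor,\qquad \psi_j=\psi^{(R+1)^j}\quad(0\le j<k).$$
For large $p$ we have $(R+1)^k<p-1$. Split $\{0,\dots,p-1\}$ into the intervals $I_j=\{\xi:\lfloor k\xi/p\rfloor=j\}$, and define
$$\phi(0)=1,\qquad \phi(\xi)=\psi_j(\xi)\quad\text{for }\xi\in I_j\setminus\{0\}.$$
With $\mathbf D_\phi=\operatorname{diag}(\phi)$, our first sensing matrix and its unitary cross-Gram matrix are
$$\Phi_1=[\mathbf D_\phi\mathbf F\mid\mathbf F],\qquad \mathbf U=\mathbf F^*\mathbf D_\phi\mathbf F. \tag{3}$$

The intervals break any input, even a single spike, into many small coefficients. The different characters give these coefficients nearly independent phases. Consequently the image of every sufficiently sparse vector has nearly Gaussian moments.

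**Proposition 1:** For each $a$-sparse unit vector $\mathbf u$ there is $\mathbf S\in\mathbb C^p$ with $\|\mathbf U\mathbf u-\mathbf S/\sqrt p\|_2\le\sqrt{a/p}$ such that, for $1\le r\le R$,
$$r!\Big(1-\frac{r^2}k\Big)-\Delta_r\le\mu_r(\mathbf S)\le r!+\Delta_r,\qquad \Delta_r=\frac{2r(a\ln^4p)^r}{\sqrt p}. \tag{4}$$

*Proof:* The matrices $\mathbf P_j=\mathbf F^*\operatorname{diag}(\mathbf 1_{I_j})\mathbf F$ are orthogonal projections that sum to the identity. By (1),
$$(\mathbf U\mathbf u)(x)=\frac{\mathbf S(x)}{\sqrt p}+\frac1p\sum_y\mathbf u(y),$$
where
$$\mathbf S(x)=\sum_{j,y}c_{j,y}\overline{\psi_j}(y-x),\qquad c_{j,y}=\frac{G(\psi_j)}{\sqrt p}(\mathbf P_j\mathbf u)(y).$$
The constant term is a vector of norm at most $\sqrt{a/p}$.

The diagonal entries of $\mathbf P_j$ equal $|I_j|/p\le2/k$. Summing a geometric series shows that an entry at cyclic distance $h\ge1$ from the diagonal has modulus at most $1/(2h)$. Each column therefore has $\ell_1$-norm at most $1+\ln p$. It follows that
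$$\|c\|_2=1,\qquad \|c\|_\infty^2\le2/k,\qquad \|c\|_1\le k(1+\ln p)\sqrt a\le\sqrt a\,\ln^2p. \tag{5}$$

Expand $|\mathbf S(x)|^{2r}$ as a sum over two $r$-tuples of indices $(j,y)$. Let $n_{j,y}$ and $n'_{j,y}$ be the multiplicities in the two tuples. Away from the at most $2r$ points $y$ that occur, the corresponding product of characters is
$$\prod_y\psi^{e_y}(y-x),\qquad e_y=\sum_j(n'_{j,y}-n_{j,y})(R+1)^j .$$
At those points the product is zero.

We have $|e_y|\le r(R+1)^{k-1}<p-1$. Moreover, $e_y=0$ only if all its digits $n'_{j,y}-n_{j,y}$ vanish, because a lowest nonzero digit is not divisible by $R+1$.

If the tuples are not rearrangements of each other, Theorem 1 therefore bounds the average over $x$ by $2r/\sqrt p$ in modulus. If they are rearrangements, the average lies in $[1-2r/p,1]$. By (5), $\mu_r(\mathbf S)$ is thus within $\Delta_r$ of
$$\sum_{s_1,\dots,s_r}N(s_1,\dots,s_r)\,|c_{s_1}|^2\cdots|c_{s_r}|^2,$$
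where $N$ counts the distinct rearrangements of a tuple. Always $N\le r!$, with equality when the indices are distinct. Tuples with a repeated index have total weight at most $\binom r2\|c\|_\infty^2\le r^2/k$. This proves (4). ∎

*An isometry that treats all vectors:* Fix $0<\varepsilon<1$, let $m$ be any large integer, and let $n\le m^{1-\varepsilon}$. Apply Theorem 2 with the least $\ell$ such that $2^\ell\ge m^{1-\varepsilon}$, and with $\eta=\exp(-2(\ln m)^{1/3})$. Then
$$\ln d=O\big((\ln m)^{1/3}\ln\ln m\big),\qquad M\le m^{1-\varepsilon+o(1)}.$$
Let $q$ be the largest prime not exceeding $m/M$. By the prime number theorem, $q\ge m^{\varepsilon/2}$ and $m':=Mq=(1-o(1))m$. Let $\mathbf G\in\mathbb C^{q\times d}$ consist of the first $d$ columns of the matrix $\mathbf U$ in (3) for the prime $q$.

Given $\mathbf z\in\mathbb C^n$, pad it with zeros to length $2^\ell$ and form the blocks $\mathbf z_i$ of Theorem 2. Define
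$$\mathbf V\mathbf z=(\mathbf G\mathbf z_1,\dots,\mathbf G\mathbf z_M,0,\dots,0)\in\mathbb C^m. \tag{6}$$
The matrix $\mathbf V$ is explicit and has orthonormal columns. In the next statement we omit its $m-m'$ zero rows.

**Proposition 2:** For each unit vector $\mathbf z$ there is $\mathbf S\in\mathbb C^{m'}$ such that
$$\|\mathbf V\mathbf z-\mathbf S/\sqrt{m'}\|_2\le2\exp(-(\ln m)^{1/3}).$$
Uniformly in $\mathbf z$, one has $\mu_r(\mathbf S)\to r!$ for fixed $r$, and $\mu_r(\mathbf S)\le r!+1$ for $r\le2+(\ln m)^{1/3}$.

*Proof:* Write $\mathbf z_i=\|\mathbf z_i\|_2\mathbf u_i$ with unit vectors $\mathbf u_i$. Proposition 1, with $p=q$ and $a=d$, assigns a vector $\mathbf S_i$ to each $\mathbf u_i$. Let $\mathbf S$ be their concatenation. Since $(s-s')^2\le|s^2-s'^2|$ for $s,s'\ge0$,
$$\|\mathbf V\mathbf z-\mathbf S/\sqrt{m'}\|_2\le\Big(\sum_i\big(\|\mathbf z_i\|_2-M^{-1/2}\big)^2\Big)^{1/2}+\sqrt{d/q}\le\sqrt\eta+\sqrt{d/q}\le2\sqrt\eta .$$
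The moment $\mu_r(\mathbf S)$ is the average of the $\mu_r(\mathbf S_i)$, so it obeys (4). For $r\le2+(\ln m)^{1/3}$ we have $r\le\lfloor\ln q\rfloor$ and $(d\ln^4q)^r=m^{o(1)}$. Hence $\Delta_r\to0$ uniformly in this range, and both moment claims follow. ∎

## IV. THE OPTIMAL CONSTANT FOR STRUCTURED SPARSITY

We begin with the lower bound. It makes no assumption on how the matrix was constructed or normalized.

**Theorem 6:** *Let $\mathbf Q$ be unitary and let $\mathbf W$ have at least $a$ columns. If $a/\ln(e/\beta)\to\infty$, then*
$$\delta_{a,b}([\mathbf W\mid\mathbf Q])^2\ge(1-o(1))\Psi(\beta).$$

*Proof:* Let $E$ be the span of $a$ columns of $\mathbf Q^*\mathbf W$. If these columns are dependent, then $\delta_{a,b}\ge1$. Otherwise $\dim E=a$, and by Lemma 4 it suffices to bound $\theta=\theta_b(E)$ from below.

Keeping the $b$ largest entries of $\mathbf g_B$ shows that, for every $\mathbf g\in E$ and every set $B$,
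$$\|\mathbf g_B\|_2^2\le\theta^2\|\mathbf g\|_2^2\max\{1,|B|/b\}. \tag{7}$$

Let $\mathbf P$ be the orthogonal projection onto $E$, and put $\pi_i=\|\mathbf P\mathbf e_i\|_2^2$, so that $\sum_i\pi_i=a$. For $\pi_i>0$ set $\mathbf n_i=\mathbf P\mathbf e_i/\sqrt{\pi_i}$. Take a standard complex Gaussian vector $\mathbf g$ in $E$. Then $\mathbf g(i)=\sqrt{\pi_i}\gamma_i$, where $\gamma_i=\langle\mathbf g,\mathbf n_i\rangle$ and $|\gamma_i|^2$ is exponential with mean one. By passing to subsequences, it is enough to treat two cases.

*Case $\beta\to0$.* Let $K=\ln(1/\beta)$. Choose $\lambda$ with $\Pr(|\gamma_i|^2\ge\lambda)=K\beta$, and put
$$h=\mathbb E\big[|\gamma_i|^2\,\big|\,|\gamma_i|^2\ge\lambda\big],\qquad B=\{i:\pi_i>0,\ |\gamma_i|^2\ge\lambda\}.$$
Then $\mathbb E\|\mathbf g_B\|_2^2=aK\beta h$. The component of $\mathbf g$ orthogonal to $\mathbf n_i$ is independent of $\gamma_i$, so
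$$\mathbb E\big[\|\mathbf g\|_2^2\mathbf 1_{i\in B}\big]\le K\beta(a+h).$$
Bound the maximum in (7) by $1+|B|/b$ and take expectations. This gives $aK\beta h\le\theta^2(a+K(a+h))$, that is,
$$\theta^2\ge\frac{\beta h}{1+1/K+h/a}. \tag{8}$$
Here $h=1+\lambda=(1+o(1))\ln(1/\beta)$, and the denominator tends to one.

*Case $\beta\to\beta_0>0$.* Let $\sigma=a^{-1/2}$ and define
$$H=\{i:\pi_i\ge\sigma a/m\},\qquad B=\{i\in H:|\gamma_i|^2\ge\ln(1/\beta)\}.$$
Then $\mathbb E|B|\le b$ and
$$\mathbb E\|\mathbf g_B\|_2^2=\Psi(\beta)\sum_{i\in H}\pi_i\ge(1-\sigma)a\Psi(\beta).$$

We next bound the variance of $|B|$. The indicator of $i\in B$ is a radial function of $\gamma_i$, so its Hermite expansion has no term of degree one. After rotating a phase to make the correlation nonnegative, Mehler's formula [13] gives
$$\operatorname{Cov}(\mathbf 1_{i\in B},\mathbf 1_{j\in B})\le\beta\,|\langle\mathbf n_i,\mathbf n_j\rangle|^2\qquad(i,j\in H).$$
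Furthermore,
$$\sum_{j\in H}|\langle\mathbf n_i,\mathbf n_j\rangle|^2\le\frac m{\sigma a}\sum_j|\langle\mathbf n_i,\mathbf P\mathbf e_j\rangle|^2=\frac m{\sigma a}.$$
Thus $\operatorname{Var}|B|\le b^2/(\sigma a\beta)$.

The maximum in (7) is at most $1+\big||B|-\mathbb E|B|\big|/b$, and $\mathbb E\|\mathbf g\|_2^4=a(a+1)\le2a^2$. Taking expectations and applying Cauchy–Schwarz yields
$$(1-\sigma)\Psi(\beta)\le\theta^2\Big(1+\sqrt{2/(\sigma a\beta)}\Big).$$
Since $\sigma\to0$ and $\sigma a\beta\to\infty$, the proof is complete. ∎

The next two theorems attain this bound.

**Theorem 7:** *The pair of orthonormal bases $\Phi_1$ in (3) has the following properties.*

*(i) If $\ln(e/\beta)\cdot\ln(a\ln p)=o(\ln p)$, then $\delta_{a,b}(\Phi_1)^2\le(1+o(1))\Psi(\beta)$.*

*(ii) If $a\le p^{1/4}/\ln^5p$, then $\delta_{a,b}(\Phi_1)\le(1+o(1))(2\beta)^{1/4}$ for every $b$.*

*Remark:* For fixed $\beta$, the hypothesis of (i) says that $a=p^{o(1)}$. By a diagonal argument, for fixed $\beta$ and any fixed tolerance there is $c>0$ such that $\delta_{a,b}$ exceeds $\sqrt{\Psi(\beta)}$ by at most that tolerance for all $a\le p^c$ and large $p$. Part (ii) is the classical fourth-moment argument, included for comparison with [1].

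*Proof:* The first block is unitary, so by Lemma 4 we only have to bound $\|(\mathbf U\mathbf u)_B\|_2$ for $a$-sparse unit vectors $\mathbf u$.

Under the hypothesis of (i), both $a$ and $1/\beta$ are $p^{o(1)}$, whence $\sqrt{a/p}=o(\sqrt\beta)$. For fixed $r$, and also for $r=\lceil\ln(e/\beta)\rceil$, we have $r\le R$ and $\Delta_r=p^{-1/2+o(1)}$. Proposition 1 therefore supplies all three conditions of Lemma 5.

Under the hypothesis of (ii), $\Delta_2\to0$ and $\sqrt{a/p}\le p^{-3/8}=o(\beta^{1/4})$. Apply (2) with $r=2$. ∎

**Theorem 8:** *Assume $\beta\ge\exp(-(\ln m)^{1/3})$.*

*(i) Let $\mathbf V\in\mathbb C^{m\times n}$ be as in (6), with $\varepsilon$ fixed and $n\le m^{1-\varepsilon}$. For every matrix $\mathbf A$ with $n$ rows and every unitary $\mathbf Q$,*
$$\delta_{a,b}([\mathbf Q\mathbf V\mathbf A\mid\mathbf Q])\le(1+o(1))\sqrt{\Psi(\beta)}+2\delta_a(\mathbf A).$$

*(ii) For fixed $0<\varepsilon<2/3$ and every large $m$, there is an explicit matrix $\Phi_2=[\mathbf W\mid\mathbf F]\in\mathbb C^{m\times2m}$, not depending on $b$, such that*
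$$\delta_{a,b}(\Phi_2)=(1+o(1))\sqrt{\beta\ln(e/\beta)}\qquad\text{for }a=\lfloor m^{2/3-\varepsilon}\rfloor .$$

*Remark:* The block $\mathbf W$ in (ii) is nearly isometric on sparse vectors, but it has rank $o(m)$ and so is not unitary.

*Proof:* (i) Apply Lemma 5 in dimension $m'$, with $b'=\min\{b,m'\}$ and $\beta'=b'/m'\ge\beta$. Its conditions hold by Proposition 2. Since $\beta'=(1+o(1))\beta$, we get
$$\theta_b(\operatorname{range}\mathbf V)^2\le(1+o(1))\Psi(\beta).$$
Now use Lemma 4 and $\delta_a(\mathbf Q\mathbf V\mathbf A)=\delta_a(\mathbf A)$.

(ii) For large $m$, there is a prime $p\equiv3\pmod4$ between $m^{1/3-\varepsilon/10}$ and twice that number. Put $L=\lceil m/p^3\rceil$, so that $L\le2m^{3\varepsilon/10}\le p$. Let $\mathbf A$ consist of the first $m$ columns of the matrix in Theorem 3. It has at most $m^{1-\varepsilon/4}$ rows, and
$$\delta_a(\mathbf A)=O(m^{-\varepsilon/10}\ln m)=o(\sqrt\beta).$$
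Take $\mathbf W=\mathbf F\mathbf V\mathbf A$, where $\mathbf V$ is built with parameter $\varepsilon/4$. Part (i) gives the upper bound, and Theorem 6 gives the lower bound. ∎

The same estimates locate the matrix of [1] relative to the optimum.

**Proposition 3:** Let $\Phi_L$ be given by (3) with $\phi$ equal to the Legendre symbol $\chi$ on $\mathbb F_p\setminus\{0\}$ and $\phi(0)=-1$. Then $\delta_{2,b}(\Phi_L)=1$ for $b\ge(p+3)/2$. If $\beta\to0$ and the conditions on $a,\beta$ in Theorems 6 and 7(i) hold, then
$$\delta_{a,b}(\Phi_L)^2=(2+o(1))\Psi(\beta).$$

*Proof:* By (1),
$$(\mathbf U\mathbf u)(x)=\frac{G(\chi)}p\,\mathbf S(x)-\frac1p\sum_y\mathbf u(y),\qquad \mathbf S(x)=\sum_y\mathbf u(y)\chi(y-x).$$
Since $\sum_x\chi(x)\chi(x-1)=-1$, the image of $\mathbf e_0-\mathbf e_1$ has exactly $(p+3)/2$ nonzero entries. Lemma 4 gives the first claim.

For the lower bound in the second claim, consider the real vectors with zero sum supported on $a$ fixed coordinates. Up to a common phase, their images form a real subspace of dimension $a-1$. The proof of (8) applies to this subspace with real Gaussians, for which $h=(2+o(1))\ln(1/\beta)$.

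For the upper bound, let $\mathbf u$ be an $a$-sparse unit vector and expand $\mu_r(\mathbf S)$. The $2r$-tuples in which every index occurs an even number of times contribute at most $(2r-1)!!$. By Theorem 1 the others contribute at most $2ra^r/\sqrt p$. Apply (2) with $r=\lceil\ln(e/\beta)\rceil$ and use $((2r-1)!!)^{1/r}\sim2r/e$. The constant term is again $o(\sqrt\beta)$ in norm. ∎

## V. APPLICATION: SPARSE MESSAGES UNDER DENSE INTERFERENCE

In the multiple-access model of [1], a receiver observes an encoded sparse message together with a few interfering samples. The construction above allows the interference to occupy a fixed fraction of the time slot, at unknown positions and with arbitrary amplitudes.

Take $\mathbf A$ and $\mathbf V$ from the proof of Theorem 8(ii), and suppose that the receiver observes $\mathbf y=\mathbf V\mathbf A\mathbf u+\mathbf v$. It solves
$$\hat{\mathbf z}=\arg\min_{\mathbf z}\|\mathbf y-\mathbf V\mathbf z\|_1,\qquad \hat{\mathbf u}=\arg\min\{\|\mathbf u'\|_1:\mathbf A\mathbf u'=\hat{\mathbf z}\}. \tag{9}$$

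**Proposition 4:** For large $m$, (9) returns $\mathbf u$ whenever $|\operatorname{supp}\mathbf u|\le m^{2/3-\varepsilon}$ and $|\operatorname{supp}\mathbf v|\le0.3m$.

*Proof:* Let $\mathbf w$ be a unit vector in the range of $\mathbf V$, and take $\mathbf S$ from Proposition 2. Then $\|\mathbf w-\mathbf S/\sqrt{m'}\|_1=o(\sqrt m)$. As in Lemma 5, the empirical law of $|\mathbf S(x)|^2$ tends to the exponential law. Hence $\|\mathbf w\|_1/\sqrt m\to\sqrt\pi/2>0.886$.

Put $\lambda=\ln(10/3)$. Using $|s|\le\sqrt\lambda+(|s|-\sqrt\lambda)_+$, we obtain for $|B|\le0.3m$ and large $m$
$$\frac{\|\mathbf w_B\|_1}{\sqrt m}\le\int_\lambda^\infty\sqrt s\,e^{-s}\,ds+o(1)<0.44 .$$
Thus $\|\mathbf w_B\|_1<\|\mathbf w_{B^c}\|_1$ for every nonzero $\mathbf w$ in the range of $\mathbf V$. With $B=\operatorname{supp}\mathbf v$, this gives $\|\mathbf v+\mathbf w\|_1>\|\mathbf v\|_1$, and therefore $\hat{\mathbf z}=\mathbf A\mathbf u$.

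Finally, Theorem 3 gives $\delta_{2a}(\mathbf A)\to0$ for $a=\lfloor m^{2/3-\varepsilon}\rfloor$. The standard guarantee for basis pursuit [2, Ch. 6] yields $\hat{\mathbf u}=\mathbf u$. ∎

The first step is a deterministic complex counterpart of the decoding in [11], where real Gaussian matrices have the threshold $0.239\ldots$.

## VI. CONCLUSION & OUTLOOK

Suppose that a fixed fraction $\beta$ of an orthonormal basis may be active and that the other block carries $a\to\infty$ coefficients, with $a\le m^{2/3-\varepsilon}$. Then the smallest possible restricted isometry constant is $\sqrt{\beta\ln(e/\beta)}+o(1)$, and it is attained explicitly. By Theorem 8(i), any better explicit RIP family with vanishing constant and polynomially large aspect ratio enlarges the range of $a$ accordingly.

Two gaps remain. First, our upper bounds are not shown to be sharp when $\beta$ is polynomially small. At the parameters $a=m^{9/40}$ and $b=m^{29/40}$ of [1], Theorem 7(ii) gives $O(m^{-11/160})$, while Theorem 6 gives a lower bound of order $m^{-11/80}\sqrt{\ln m}$. Second, for two orthonormal bases we reach the exact constant only for subpolynomial $a$, because the proof uses moments of growing order.

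**Problem 1:** Find a fixed $c>0$ and explicit pairs of orthonormal bases such that $\delta_{a,b}^2\to\beta\ln(e/\beta)$ for $a=\lfloor m^c\rfloor$, $b=\lfloor\beta m\rfloor$ and every fixed $\beta\in(0,1)$.
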